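# Sharp Limits of Monotone Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The features of a trained deep classifier concentrate around their class means, increasingly so over training time and across depth. This component of "neural collapse" is usually measured by $\nu=\mathrm{Tr}(\Sigma_W\Sigma_B^\dagger)$, where $\Sigma_W$ and $\Sigma_B$ are the within- and between-class covariance matrices. Tirer, Huang and Niles-Weed proved a monotone decrease, along gradient flow on the "central path" and across the layers of a proximal model, for the surrogate $\mathrm{Tr}\,\Sigma_W/\mathrm{Tr}\,\Sigma_B$. In this paper, we determine how far their results extend to $\nu$. For centered features, the answer is governed by the condition number $\kappa$ of $\Sigma_B$ on its range. We prove that $\nu$ decreases whenever $\nu\le 2\sqrt\kappa/(\sqrt\kappa-1)^2$, and that it never grows by more than the factor $(1+\kappa)^2/(4\kappa)$. With three or more classes, both bounds are exact, for every positive classifier regularization and every feature regularization. When $\kappa$ is unrestricted, $\nu$ can follow any nonnegative continuous curve, up to scale and to any accuracy, although the surrogate and all the Fisher discriminant ratios improve monotonically. Without centering, both bounds fail in every neighborhood of exact collapse.

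## 1. Introduction

Deep neural network (DNN) classifiers are commonly trained long after they fit their training set. Papyan et al. (2020) discovered that the last-layer features then approach a simple geometry, which they named neural collapse (NC). The features of each class contract to their mean (NC1), the centered means approach a simplex equiangular tight frame, or ETF (NC2), and the classifier aligns with them (NC3). They measured NC1 by $\frac1K\mathrm{Tr}(\Sigma_W\Sigma_B^\dagger)$, where $K$ is the number of classes. This has become the standard metric, and it also underlies the empirical law of depthwise decay of He & Su (2023).

Much of the theory of NC uses the unconstrained features model (UFM) of Mixon et al. (2020), where the features are optimized directly. Han et al. (2022) introduced its "central path", on which the classifier is optimal for the current features, and solved a renormalized gradient flow on it. Tirer et al. (2023) analyzed the flow without renormalization. They showed that $\mathrm{Tr}\,\Sigma_W/\mathrm{Tr}\,\Sigma_B$ decreases along it, and deduced a depthwise decrease in a model that ties each layer to the previous one.

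However, this trace ratio was chosen for its tractability. The layer-wise experiment of Tirer et al. (2023) shows a decrease in both metrics, while their proof covers only the trace ratio. Later analyses of progressive collapse have adopted the same surrogate (Wang et al., 2024; Gawade et al., 2026). To our knowledge, it has remained open whether the monotonicity theorem holds for the standard metric.

In this paper, we show that it does not, and we find exactly how much of it survives.

Our main contributions are the following.

- We find the exact threshold, in terms of an NC2 quantity, below which the standard NC1 metric of centered features must decrease. Above it, the metric can increase even at zero training error.
- We show that the largest factor by which the metric can ever grow is exactly the Kantorovich constant of the initial between-class covariance. The upper bound comes from a new family of Lyapunov functions.
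- We construct inputs for which the metric follows any prescribed curve up to scale, over time or over depth, with as few as three classes.
- We show that a zero global mean, which Tirer et al. (2023) did not need to assume for their metric, cannot be dropped for the standard one.

## 2. Background

There are $K\ge2$ classes with $n\ge2$ samples each. The features $h_{k,i}\in\mathbb R^d$, ordered by class, are the columns of $H\in\mathbb R^{d\times Kn}$, and the label matrix is $Y=I_K\otimes\mathbf 1_n^\top$. We denote the class means by $\overline H=[\overline h_1,\dots,\overline h_K]$ and the global mean by $\overline h_G$. The covariance matrices are

$$
\Sigma_W=\frac1{Kn}\sum_{k,i}(h_{k,i}-\overline h_k)(h_{k,i}-\overline h_k)^\top,\qquad
\Sigma_B=\frac1K\sum_k(\overline h_k-\overline h_G)(\overline h_k-\overline h_G)^\top .
$$

Throughout the paper, $\lambda_W>0$ and $\lambda_H\ge0$ are arbitrary and fixed. On the central path, the UFM objective with mean squared error (MSE) loss is

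$$
\mathcal L(H)=\min_W\ \frac1{2Kn}\|WH-Y\|_F^2+\frac{\lambda_W}{2K}\|W\|_F^2+\frac{\lambda_H}{2Kn}\|H\|_F^2 ,
$$

where the minimum is attained at $W^*(H)=YH^\top(HH^\top+n\lambda_WI)^{-1}$. If $d\ge K$ and $0<\lambda_W\lambda_H<1$, every minimizer of $\mathcal L$ has $\Sigma_W=0$ and $\overline H^\top\overline H=\rho I_K$ for some $\rho>0$ (Tirer & Bruna, 2022, Theorem 3.1).

Tirer et al. (2023) studied the gradient flow

$$
\frac{dH_t}{dt}=-Kn\nabla\mathcal L(H_t)=W^*(H_t)^\top\big(Y-W^*(H_t)H_t\big)-\lambda_HH_t, \tag{1}
$$

and a proximal step which, when repeated from $H^{(0)}=H_0$, models layer-wise training:

$$
H^{(\ell+1)}\in\operatorname*{argmin}_H\ \mathcal L(H)+\frac{\beta}{2Kn}\|H-H^{(\ell)}\|_F^2 . \tag{2}
$$

**Theorem 2.1** (from Theorem 4.1 and Corollary 4.2 in Tirer et al., 2023). *Let $\widetilde{NC}_1=\mathrm{Tr}\,\Sigma_W/\mathrm{Tr}\,\Sigma_B$, and let both covariance matrices of $H_0$ be nonzero. Then $\widetilde{NC}_1(H_t)$ strictly decreases while it is positive, and $\widetilde{NC}_1(H^{(1)})<\widetilde{NC}_1(H_0)$ for all sufficiently large $\beta$.*

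In the renormalized flow of Han et al. (2022), the nonzero eigenvalues of $\Sigma_W^{-1}\Sigma_B$, which we call the Fisher ratios, increase. Tirer et al. (2023) pointed out that their reciprocals are generally not the nonzero eigenvalues of $\Sigma_W\Sigma_B^\dagger$. Xu & Liu (2023) showed that the standard metric is not invariant under invertible linear maps of the features, and proposed an invariant Variability Collapse Index (VCI). These two observations concern a fixed features matrix and do not determine the behavior along (1). For cross-entropy dynamics, Garrod et al. (2025) found non-monotonicity in other distances to NC, which measure how uniform certain singular values are.

## 3. Problem Setup

We ask whether Theorem 2.1 remains true for

$$
\nu(H):=\mathrm{Tr}(\Sigma_W\Sigma_B^\dagger),
$$

which is $K$ times the standard metric.

**Definition 3.1.** A features matrix is *regular* if $\overline h_G=0$ and $\operatorname{rank}\Sigma_B=K-1$.

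The flow preserves regularity (Appendix A). A zero global mean is also assumed by Han et al. (2022). It is no restriction when the classifier has an unregularized bias, because the mean-subtracted features then follow (1).

Let $\kappa(H)$ be the ratio of the largest to the smallest nonzero eigenvalue of $\Sigma_B$. This is an NC2 metric: a regular $H$ has $\kappa=1$ exactly when its means form a simplex ETF. Our bounds are stated in terms of

$$
\chi(\kappa):=\frac{1+\kappa}{2\sqrt\kappa},\qquad
\nu^*(\kappa):=\frac1{\chi(\kappa)-1}=\frac{2\sqrt\kappa}{(\sqrt\kappa-1)^2},
$$

with $\nu^*(1)=\infty$. The number $\chi^2$ is the constant in Kantorovich's inequality: if $A\succ0$ has condition number $\kappa$, then $(x^\top Ax)(x^\top A^{-1}x)\le\chi(\kappa)^2$ for every unit vector $x$ (see, e.g., Newman, 1960).

## 4. Sharp Bounds on the Increase in Within-Class Variability

We first determine when the metric must decrease. The following theorem is proved in Appendix B.

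**Theorem 4.1.**

*(a) If $H_0$ is regular and $0<\nu(H_0)\le\nu^*(\kappa(H_0))$, then $\frac d{dt}\nu(H_t)\big|_{t=0}<0$.*

*(b) Let $d\ge K\ge3$, $\kappa_0>1$ and $\nu_0>\nu^*(\kappa_0)$. There is a regular $H_0$ with $\kappa(H_0)=\kappa_0$ and $\nu(H_0)=\nu_0$ such that $W^*(H_0)$ classifies every sample correctly and $\frac d{dt}\nu(H_t)\big|_{t=0}>0$.*

**Remark.** The threshold does not depend on $d$, $n$, $\lambda_W$, $\lambda_H$ or $K\ge3$. For $K=2$ we always have $\kappa=1$, so $\nu$ is monotone along every regular trajectory. For $K\ge3$, no small positive value of $\nu$ guarantees a decrease by itself, since $\nu^*(\kappa)\to0$ as $\kappa\to\infty$. The class means must also be well conditioned.

The same threshold governs one layer of (2), as shown in Appendix F.

**Corollary 4.2.** *For all sufficiently large $\beta$, depending on $H_0$, we have $\nu(H^{(1)})<\nu(H_0)$ in the setting of Theorem 4.1(a), and $\nu(H^{(1)})>\nu(H_0)$ for the inputs of Theorem 4.1(b).*

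Theorem 4.1 concerns one instant, and $\kappa$ changes along the flow. The next theorem, which is proved in Appendix C, bounds the entire trajectory using only the initial value of $\kappa$.

**Theorem 4.3.**

*(a) If $H_0$ is regular and $\kappa_0=\kappa(H_0)$, then*

$$
\nu(H_t)\le\frac{(1+\kappa_0)^2}{4\kappa_0}\,\nu(H_0)\qquad\text{for all }t\ge0,
$$

*and $\nu(H_t)\to0$ as $t\to\infty$.*

*(b) Let $d\ge K\ge3$ and $\kappa_0>1$. The supremum of $\nu(H_t)/\nu(H_0)$, over $t\ge0$ and over regular $H_0$ with $\kappa(H_0)=\kappa_0$ and $\nu(H_0)>0$, equals $(1+\kappa_0)^2/(4\kappa_0)$.*

For example, at $\kappa_0=4$ the threshold is $4$ and the worst growth factor is $25/16$. At $\kappa_0=100$ they are about $0.25$ and $25.5$.

**Remark.** To explain the proof, take $\lambda_H=0$. We show that

$$
\mathrm{Tr}\big(\Sigma_W\,\Sigma_B(\Sigma_B-\theta I)^{-1}\big)
$$

is nonincreasing for every $\theta>0$ below the smallest nonzero eigenvalue of $\Sigma_B(H_0)$. As $\theta\to0$, this becomes the within-class variance inside the span of the means, which Xu & Liu (2023) observed to decrease in practical training.

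The Gram matrix $G$ of the means increases in the semidefinite order. The metric, though, involves $G^{-2}$, and squaring preserves this order only up to the Kantorovich constant (Fujii et al., 1997). That fact alone does not give the theorem, because the within-class variability along the means also changes. The Lyapunov functions show that this change costs nothing further.

## 5. Analysis of the Unrestricted Regime

We now remove the two restrictions of Section 4 in turn. Without control of $\kappa$, the metric can have any shape on a finite time interval. The following theorem is proved in Appendix D.

**Theorem 5.1.** *Let $K\ge3$, $T>0$, $\varepsilon>0$, and let $f:[0,T]\to[0,\infty)$ be continuous. There is $d\ge K$ such that, for every $n\ge1+d/K$, some regular $H_0\in\mathbb R^{d\times Kn}$ with $\Sigma_W\succ0$ and some $a>0$ satisfy*

$$
\big|\nu(H_t)/a-f(t)\big|<\varepsilon\qquad\text{for all }t\in[0,T].
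$$

The statement is in the spirit of the theorem of Greenbaum et al. (1996) on the convergence curves of GMRES, although the proofs are unrelated. It transfers to depth (Appendix F).

**Corollary 5.2.** *For the same $H_0$ and $a$, and all sufficiently large $\beta$, the layers in (2) satisfy $|\nu(H^{(\ell)})/a-f(\ell/\beta)|<\varepsilon$ for all $0\le\ell\le\beta T$.*

Thus, the layer-wise model can produce a depth profile that decays geometrically, grows geometrically, or oscillates any number of times. Within this model, the law of He & Su (2023) cannot be derived without assumptions on the input.

The next two propositions are proved in Appendix E. The first shows that the scale factor $a$ is unavoidable, and that the Fisher ratios do not oscillate.

**Proposition 5.3.** *Let $H_0$ be regular. Along (1),*

*(a) $\frac{d\nu}{dt}\le\nu^{3/2}/\lambda_W$;*

*(b) if $\Sigma_W(H_0)\succ0$, each of the $K-1$ Fisher ratios strictly increases.*

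**Remark.** Part (b) extends the monotonicity found by Han et al. (2022) to the regularized flow without renormalization. The VCI is the average of $1/(1+\omega)$ over the Fisher ratios $\omega$, so it decreases. Along the trajectories of Theorem 5.1, the loss, $\widetilde{NC}_1$, the VCI and all the Fisher ratios therefore improve at every instant, while $\nu$ follows $f$.

Finally, we allow a nonzero global mean, as Theorem 2.1 does.

**Proposition 5.4.** *Let $d\ge K\ge2$ and $0<\lambda_W\lambda_H<1$. Every neighborhood of every minimizer of $\mathcal L$ contains an $H_0$ whose centered means form a simplex ETF and for which $\nu(H_t)=ct^2+O(t^3)$ as $t\to0$, with $c>0$.*

Restart this trajectory at time $s>0$ and let $s\to0$. The resulting inputs have $\kappa\to1$ and $\nu\to0$. Yet $\nu$ is increasing at each of them, and its subsequent growth factor tends to infinity. Hence neither Theorem 4.1(a) nor the bound in Theorem 4.3(a) holds without centering, even near collapse.

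## 6. Conclusion

We determined how far the monotone collapse results of Tirer et al. (2023) extend to the standard NC1 metric. For centered features, the conditioning of the class means sets both the exact threshold for a guaranteed decrease and the exact worst-case growth. Without control of the conditioning, every curve is possible up to scale. Our examples are worst-case inputs for the MSE model, and we do not claim that typical data behave like them. They do show that a rise in the standard metric need not mean that class separation has worsened. Our layer-wise statements require large $\beta$. The sharp constants for a fixed $\beta$, and for other losses, remain open.

---

## A. Reduced Form of the Flow

Lemma B.1 of Tirer et al. (2023) gives

$$
Kn\|\nabla\mathcal L(H)\|_F\le L_0\|H\|_F,\qquad L_0=3/\lambda_W+\lambda_H. \tag{3}
$$

Hence the solution of (1) exists for all $t\ge0$. It is real-analytic, as the vector field is.

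We first remove the weight decay by a change of variables. Set

$$
\tau=\int_0^te^{2\lambda_Hs}\,ds,\qquad \lambda=\lambda_We^{2\lambda_Ht}=\lambda_W+\lambda_1\tau,\qquad\lambda_1:=2\lambda_W\lambda_H .
$$

A prime denotes $d/d\tau$. For a fixed orthogonal $K\times K$ matrix $Q$, let

$$
M=e^{\lambda_Ht}\,\overline HQ,\qquad Z=e^{\lambda_Ht}(H-\overline H\otimes\mathbf 1_n^\top)/\sqrt n,\qquad S=ZZ^\top,
$$

$$
C=(MM^\top+S+\lambda I)^{-1},\qquad W=M^\top C,\qquad P=WM.
$$

Then $W^*(H)=e^{\lambda_Ht}QW$. Splitting (1) into class means and deviations gives

$$
M'=W^\top(I-P),\qquad Z'=-W^\top WZ. \tag{4}
$$

Since $M'=(C-CMM^\top C)M$, both $M$ and $Z$ are obtained from their initial values by invertible left multiplication. Their kernels are therefore constant, and regularity is preserved.

For regular features we discard the zero column of $M$. That is, we take the columns of $Q$ to be an orthonormal basis of $\mathbf 1_K^\perp$, so that $M$ has $r=K-1$ independent columns. Up to the common factor $Ke^{2\lambda_Ht}$, the matrices $MM^\top$ and $S$ are then $\Sigma_B$ and $\Sigma_W$. Conversely, every $M$ of full column rank $r$ and every $S\succeq0$ of rank at most $K(n-1)$ arise from a regular $H_0$. Appending zero rows increases $d$ without affecting the flow.

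Define

$$
G=M^\top M,\quad B=Z^\top M,\quad N=B^\top B,\quad X=M^\top(S+\lambda I)^{-1}M,\quad\Psi=P(I-P).
$$

The push-through identity gives

$$
W^\top=(S+\lambda I)^{-1}M(I-P),\qquad I-P=(I+X)^{-1}. \tag{5}
$$

In particular, $0\preceq P\prec I$ and $0\preceq\Psi\preceq I/4$. We write $\operatorname{sym}A=(A+A^\top)/2$.

**Lemma A.1.** *Every solution of (4), with $M$ of any size and rank, satisfies*

$$
G'=2\Psi,\qquad (C^{-1})'=2\lambda W^\top W+\lambda_1I,\qquad B'=Z^\top W^\top(I-2P),
$$

$$
N'=2\operatorname{sym}\big[(G-GP-\lambda P)(I-2P)\big].
$$

*Proof.* The formulas for $G'$ and $B'$ follow directly from (4). For the others, we use the normal equation

$$
(MM^\top+S+\lambda I)W^\top=M. \tag{6}
$$

It gives $(MM^\top+S)'=2\operatorname{sym}[W^\top(M^\top-WMM^\top-WS)]=2\lambda W^\top W$. Also, $N'=2\operatorname{sym}[M^\top SW^\top(I-2P)]$, and multiplying (6) by $M^\top$ gives $M^\top SW^\top=G-GP-\lambda P$. ∎

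For regular features, define

$$
\Lambda=\lambda G^{-1},\qquad D=G^{-1}NG^{-1},\qquad E=X^{-1}-\Lambda,\qquad\Delta=D-E,\qquad P_0=(I+\Lambda)^{-1}.
$$

Then $\nu=\mathrm{Tr}\,D$ and $P=(I+\Lambda+E)^{-1}$, and $\kappa$ is the condition number of both $G$ and $\Lambda$.

**Lemma A.2.** *For regular features:*

1. *$E\succeq0$ and $\Delta\succeq0$, and $E\ne0$ if $\nu>0$.*
2. *If $\Theta\succeq0$ commutes with $G$, then $\mathrm{Tr}(\Theta EP)=\mathrm{Tr}\big(\Theta(I+\Lambda)(P_0-P)\big)\ge0$.*
3. *$N'=2\operatorname{sym}[GE(2\Psi-P)]$, and*

$$
\nu'=-2\,\mathrm{Tr}(G^{-1}EP)-4\,\mathrm{Tr}(G^{-1}\Psi\Delta). \tag{7}
$$

*Proof.* We have $X\preceq G/\lambda$, with equality only if $SM=0$. This proves the claims on $E$. The matrix $[(S+\lambda I)^{-1/2}M,\ (S+\lambda I)^{1/2}MG^{-1}]$ has Gram matrix

$$
\begin{pmatrix}X&I\\ I&D+\Lambda\end{pmatrix}\succeq0,
$$

and $\Delta$ is the Schur complement of $X$ in it.

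The second claim follows from $EP=(I+\Lambda)(P_0-P)$ and $P\preceq P_0$.

For the third, note that $G-GP-\lambda P=GEP$ and $P(I-2P)=2\Psi-P$. Hence

$$
\nu'=\mathrm{Tr}(G^{-2}N')-2\,\mathrm{Tr}(G^{-1}G'D)=2\,\mathrm{Tr}\big(G^{-1}E(2\Psi-P)\big)-4\,\mathrm{Tr}(G^{-1}\Psi D).
$$

Transposition gives $\mathrm{Tr}(G^{-1}E\Psi)=\mathrm{Tr}(G^{-1}\Psi E)$, and (7) follows. ∎

Both sharpness proofs use the equality case of Kantorovich's inequality. For $r\ge2$ and $\kappa_0>1$, let

$$
G_0=\operatorname{diag}(1,\kappa_0,1,\dots,1),\qquad u=(e_1+\sqrt{\kappa_0}\,e_2)/\sqrt2,\qquad w=G_0^{-1}u. \tag{8}
$$

Then $u^\top w=1$ and $\|u\|\|w\|=\chi(\kappa_0)$.

## B. Proof of Theorem 4.1

### B.1. Decrease Below the Threshold

Let $\gamma=\chi(\kappa)-1$, so that the hypothesis reads $\gamma\nu\le1$. We need the following estimate on Jordan products (compare Strang, 1962).

**Lemma B.1.** *For every $A\succeq0$, we have $\Lambda A+A\Lambda\succeq-\gamma\,(\mathrm{Tr}A)\,\Lambda$.*

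*Proof.* By linearity, we may take $A=xx^\top$ with $\|x\|=1$. Conjugating the left side by $\Lambda^{-1/2}$ gives $yz^\top+zy^\top$, where $y=\Lambda^{1/2}x$ and $z=\Lambda^{-1/2}x$. Its eigenvalues are at least $y^\top z-\|y\|\|z\|$. By Kantorovich's inequality, this is at least $1-\chi$. ∎

Put $R_0=I-P_0$, $\Psi_0=P_0R_0$ and $F=P_0-P\succeq0$. Since $E\ne0$, Lemma A.2 gives

$$
h:=\mathrm{Tr}(\Lambda EP)=\mathrm{Tr}\big(\Lambda(I+\Lambda)F\big)>0 .
$$

We split $\Psi=\Psi_1+\Psi_2$, where

$$
\Psi_2:=(P^{-1}+R_0^{-1})^{-1}=(\Psi_0^{-1}+E)^{-1}.
$$

As $\Psi^{-1}=P^{-1}+(I-P)^{-1}$ and $I-P\succeq R_0$, we have $\Psi_1\succeq0$. We show that $\Psi_2$ contributes to (7) with a favorable sign, and that $h$ controls $\Psi_1$.

**Step 1: $\mathrm{Tr}(\Lambda\Psi_2\Delta)\ge0$.** We have $\Lambda\Psi_0^{-1}=(I+\Lambda)^2\succeq4\Lambda$ and $\gamma\,\mathrm{Tr}E\le1$. Lemma B.1 gives

$$
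\Lambda\Psi_2^{-1}+\Psi_2^{-1}\Lambda=2(I+\Lambda)^2+\Lambda E+E\Lambda\succeq7\Lambda .
$$

Conjugating by $\Psi_2$ shows that $\Lambda\Psi_2+\Psi_2\Lambda\succeq0$. The claim follows because $\Delta\succeq0$.

**Step 2: $\mathrm{Tr}(\Lambda\Psi_1)\le h$.** From $\Psi-\Psi_0=-F+P_0F+FP_0-F^2$, we get

$$
\mathrm{Tr}\big(\Lambda(\Psi-\Psi_0)\big)\le\mathrm{Tr}\big(\Lambda(I-2R_0)F\big). \tag{9}
$$

The Woodbury identity gives

$$
\Psi_0-\Psi_2=\Psi_0E^{1/2}(I+E^{1/2}\Psi_0E^{1/2})^{-1}E^{1/2}\Psi_0,
$$

$$
F=P_0E^{1/2}(I+E^{1/2}P_0E^{1/2})^{-1}E^{1/2}P_0 .
$$

Let $l_0$ be the smallest eigenvalue of $\Lambda$, and set $\mu=1+\min\{\|E\|_{op},\,1/l_0\}$. Since $P_0\preceq I$ and $P_0=(I+\Lambda^{-1})\Psi_0\preceq(1+1/l_0)\Psi_0$, we have

$$
I+E^{1/2}P_0E^{1/2}\preceq\mu\,(I+E^{1/2}\Psi_0E^{1/2}).
$$

Therefore $\Psi_0-\Psi_2\preceq\mu R_0FR_0$. Together with (9), this yields

$$
\mathrm{Tr}(\Lambda\Psi_1)\le\mathrm{Tr}\big(\Lambda(I-2R_0+\mu R_0^2)F\big).
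$$

It remains to show that $I-2R_0+\mu R_0^2\preceq I+\Lambda$. As $R_0=\Lambda(I+\Lambda)^{-1}$, this is equivalent to

$$
\mu\le l+4+3/l\qquad\text{for every eigenvalue } l\text{ of }\Lambda .
$$

If $\kappa\le3$, then $\mu\le1+1/l_0\le1+3/l$. If $\kappa\ge3$, then $\|E\|_{op}\le\nu\le\nu^*(3)=3+2\sqrt3$, so $\mu\le4+2\sqrt3\le l+4+3/l$. This completes Step 2.

Finally, we combine (7), the two steps, and Lemma B.1 with $A=\Delta$:

$$
\frac\lambda2\,\nu'\le-h-\mathrm{Tr}\big(\Psi_1(\Lambda\Delta+\Delta\Lambda)\big)\le-(1-\gamma\,\mathrm{Tr}\Delta)\,h .
$$

Since $\mathrm{Tr}\Delta=\nu-\mathrm{Tr}E<\nu$, we have $\gamma\,\mathrm{Tr}\Delta<1$, and so $\nu'<0$. ∎

### B.2. Increase Above the Threshold

Use (8), and let $\chi=\chi(\kappa_0)$ and $v=u/\|u\|$. Let $x$ be the unit vector in the direction of $v-w/\|w\|$. Then

$$
2(u^\top x)(w^\top x)=u^\top w-\|u\|\|w\|=1-\chi .
$$

For $0<\epsilon<\nu_0$ and $\sigma>0$, take the following initial data in dimension $r+1=K$:

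$$
M=\sigma\begin{pmatrix}G_0^{1/2}\\0\end{pmatrix},\qquad S=Z_0Z_0^\top,\qquad
Z_0=\sigma\begin{pmatrix}\sqrt\epsilon\,G_0^{1/2}v&\sqrt{\nu_0-\epsilon}\,G_0^{1/2}x\\0&1\end{pmatrix}.
$$

Here $G=\sigma^2G_0$ and $D=\epsilon vv^\top+(\nu_0-\epsilon)xx^\top$, so $\kappa=\kappa_0$ and $\nu=\nu_0$. Taking the Schur complement of the last diagonal entry of $S+\lambda_WI$ gives

$$
E=\epsilon\,vv^\top+(\nu_0-\epsilon)\frac{\lambda_W}{\lambda_W+\sigma^2}\,xx^\top .
$$

As $\sigma\to\infty$, we have $\Lambda\to0$, $EP\to\frac\epsilon{1+\epsilon}vv^\top$ and $\Psi\to\frac\epsilon{(1+\epsilon)^2}vv^\top$, while $\Delta\to(\nu_0-\epsilon)xx^\top$. By (7),

$$
\sigma^2\nu'\longrightarrow\frac{2\epsilon}{(1+\epsilon)^2\|u\|^2}\Big[(\nu_0-\epsilon)(\chi-1)-1-\epsilon\Big].
$$

Since $\nu_0(\chi-1)>1$, we can fix $\epsilon<1/(2n)$ for which this limit is positive.

It remains to check the training error. By (6), $WSW^\top\preceq\Psi$. Hence, for large $\sigma$,

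$$
\Big\|W^*H_0-Y+\tfrac1K\mathbf 1_K\mathbf 1_{Kn}^\top\Big\|_F^2=n\,\mathrm{Tr}\big((I-P)^2+WSW^\top\big)\le n\,\mathrm{Tr}(I-P)\le n\,\mathrm{Tr}(\Lambda+E)<\tfrac12 .
$$

After adding $1/K$ to all its entries, each output vector is at distance less than $1/\sqrt2$ from its one-hot label. Its largest entry is therefore the correct one. ∎

## C. Proof of Theorem 4.3

### C.1. The Upper Bound

Let $g_-$ and $g_+$ be the extreme eigenvalues of $G(0)$. Since $G'\succeq0$, we have $G\succeq g_-I$ at all times.

**Lemma C.1.** *For $0\le\theta<g_-$, the function $\Phi_\theta=\mathrm{Tr}\big(N(G-\theta I)^{-1}\big)$ is nonincreasing.*

*Proof.* Let $\Theta=\theta(G-\theta I)^{-1}\succeq0$ and $A=G(G-\theta I)^{-1}=I+\Theta$. By Lemmas A.1 and A.2,

$$
-\tfrac12\Phi_\theta'=\mathrm{Tr}(ADA\Psi)-2\,\mathrm{Tr}(AE\Psi)+\mathrm{Tr}(AEP).
$$

Substitute $D=E+\Delta$, and use $P-\Psi=P^2$ together with

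$$
\mathrm{Tr}(AEA\Psi)-2\,\mathrm{Tr}(AE\Psi)=\mathrm{Tr}(\Theta E\Theta\Psi)-\mathrm{Tr}(E\Psi).
$$

We obtain

$$
-\tfrac12\Phi_\theta'=\mathrm{Tr}(A\Delta A\Psi)+\mathrm{Tr}(\Theta E\Theta\Psi)+\mathrm{Tr}(EP^2)+\mathrm{Tr}(\Theta EP).
$$

Each of the first three terms is the trace of a product of two positive semidefinite matrices. The last is nonnegative by Lemma A.2. ∎

Choose $\theta=g_-g_+/(g_-+g_+)$. Every real $g$ satisfies $g^2\ge4\theta(g-\theta)$, and every $g\in[g_-,g_+]$ satisfies $g^2\le(g_-+g_+)(g-\theta)$. Since $\nu=\mathrm{Tr}(NG^{-2})$,

$$
\nu(\tau)\le\frac{\Phi_\theta(\tau)}{4\theta}\le\frac{\Phi_\theta(0)}{4\theta}\le\frac{g_-+g_+}{4\theta}\,\nu(0)=\frac{(1+\kappa_0)^2}{4\kappa_0}\,\nu(0).
$$

For convergence, note that $\mathrm{Tr}\,S$ is nonincreasing by (4), and that $G\preceq(g_++\tau/2)I$. Thus,

$$
\frac{g_-}{\mathrm{Tr}\,S(0)+\lambda_W+\lambda_1\tau}\,I\preceq X\preceq\frac{g_++\tau/2}{\lambda_W}\,I .
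$$

As $\Psi^{-1}=X+2I+X^{-1}$, we get $G'\succeq c(1+\tau)^{-1}I$ for some $c>0$. Hence $\lambda_{\min}(G)\to\infty$, and $\nu\le\Phi_0(0)/\lambda_{\min}(G)\to0$. ∎

### C.2. The Lower Bound

A coordinate with a very large within-class variance is nearly ignored by the classifier, but it can dominate $\nu$. The following lemma uses such coordinates to reduce the design of $\nu$ to the design of $G$.

**Lemma C.2.** *Consider a solution of (4) with $M\in\mathbb R^{d_0\times r}$ of any rank. Let $G_*\succeq0$ have rank $k$, assume that $\Gamma(\tau):=G_*+G(\tau)$ is positive definite at $\tau=0$, and let $b\in\mathbb R^r$. Then there are solutions in dimension $d_0+k+1$, indexed by $\delta>0$, such that $G^\delta(0)=\Gamma(0)$ and*

$$
\delta^2\nu^\delta(\tau)\longrightarrow\|\Gamma(\tau)^{-1}b\|^2\qquad\text{as }\delta\to0,
$$

*uniformly on bounded intervals. If $S(0)\succ0$, then $S^\delta(0)\succ0$.*

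*Proof.* Write $G_*=L^\top L$ with $L\in\mathbb R^{k\times r}$. Let $U_\delta=(\Gamma(0)+\delta^2bb^\top)^{-1/2}\,\Gamma(0)^{1/2}$, which tends to $I$. Take

$$
M^\delta(0)=\begin{pmatrix}M(0)\\L\\\delta b^\top\end{pmatrix}U_\delta,\qquad S^\delta(0)=\operatorname{diag}\big(S(0),\ \delta^{-1}I_k,\ \delta^{-4}\big).
$$

Then $G^\delta(0)=\Gamma(0)$ and $\delta^2N^\delta(0)\to bb^\top$. Block inversion gives $C^\delta(0)\to\operatorname{diag}(C(0),0)$.

By Lemma A.1, the pair $(M^\delta,C^\delta)$ solves the polynomial system

$$
M'=CM(I-M^\top CM),\qquad C'=-C\,(2\lambda\,CMM^\top C+\lambda_1I)\,C .
$$

From the limiting initial data, this system has the global solution

$$
\begin{pmatrix}M(\tau)\\L\\0\end{pmatrix},\qquad\operatorname{diag}(C(\tau),0).
$$

Continuous dependence on the initial data gives $G^\delta\to\Gamma$ uniformly on bounded intervals. By Lemma A.1 and $\|P^\delta\|_{op}\le1$, the derivative of $N^\delta$ is bounded there, uniformly in small $\delta$. Hence $\delta^2N^\delta\to bb^\top$ uniformly. The claim follows from $\nu^\delta=\mathrm{Tr}(N^\delta(G^\delta)^{-2})$ and $\Gamma(\tau)\succeq\Gamma(0)\succ0$. ∎

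We now prove part (b), using (8). Consider the solution with $d_0=1$, $M(0)=u^\top$ and $S=0$. Its only row remains a multiple of $u^\top$, so $G=q(\tau)\,uu^\top/\|u\|^2$, where $q(0)=\|u\|^2$ and

$$
q'=\frac{2\lambda q}{(\lambda+q)^2}.
$$

If the increasing function $q$ were bounded, we would have $q'\ge c/(1+\tau)$ for some $c>0$, which is a contradiction. Thus $q\to\infty$.

Since $u^\top G_0^{-1}u=1$, the matrix $G_*=G_0-uu^\top$ is positive semidefinite of rank $r-1$. With this choice, $\Gamma(\tau)=G_0+s(\tau)uu^\top$, where $s(0)=0$ and $s\to\infty$. Let $x$ be a unit vector in $\operatorname{span}\{e_1,e_2\}$ that is orthogonal to $w$, and set $b=G_0x$. Then $\|\Gamma(0)^{-1}b\|=1$. The Sherman–Morrison formula gives $\Gamma(\tau)^{-1}b\to x-(u^\top x)w$, and

$$
\|x-(u^\top x)w\|^2=1+\|w\|^2\big(\|u\|^2-\|w\|^{-2}\big)=\chi(\kappa_0)^2 .
$$

Fix a large $\tau$ and apply Lemma C.2. It yields regular inputs in dimension $1+(r-1)+1=K$, with condition number exactly $\kappa_0$, whose growth factors are arbitrarily close to $\chi(\kappa_0)^2$. ∎

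## D. Proof of Theorem 5.1

Since $t\mapsto\tau$ is an increasing homeomorphism, we may regard $f$ as a function of $\tau$ on an interval that we again call $[0,T]$. We first show that an off-diagonal entry of $G$ can follow any curve, even though $G$ increases in the semidefinite order.

**Lemma D.1.** *The continuous functions on $[0,T]$ that vanish at $0$ have a dense subset $\mathcal F$ with the following property. For each $\phi\in\mathcal F$, there are an integer $m$ and solutions of (4), indexed by small $\eta>0$, with $M\in\mathbb R^{(m+1)\times2}$ and $S(0)\succ0$, such that*

$$
G_{12}(\tau)-G_{12}(0)=\eta^4\big(\phi(\tau)+o(1)\big),\qquad G_{22}(\tau)=O(\eta^6),
$$

*uniformly on $[0,T]$ as $\eta\to0$.*

*Proof.* **Step 1: the set $\mathcal F$.** Fix $p\in(0,1)$. If $\lambda_1>0$, choose $p$ so that $\alpha:=(2-p)/\lambda_1$ is not an integer. For $s>0$, let

$$
y_s(\tau)=\exp\int_0^\tau\frac{d\xi}{s+\lambda(\xi)},\qquad \psi_s(\tau)=\frac{y_s(\tau)^{2-p}}{s+\lambda(\tau)} .
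$$

If $\lambda_1=0$, then $\psi_s$ is a positive multiple of $e^{z\tau}$, with $z=(2-p)/(s+\lambda_W)$. If $\lambda_1>0$, it is a positive multiple of $(1+z\tau)^{\alpha-1}$, with $z=\lambda_1/(s+\lambda_W)$. In both cases, $z$ takes all sufficiently small positive values, and every coefficient of the power series in $z\tau$ is nonzero.

A finite signed measure on $[0,T]$ that annihilates all the $\psi_s$ therefore has vanishing moments, so it is zero. Hence the $\psi_s$ span a dense subspace of $C[0,T]$. It follows that the functions

$$
\phi(\tau)=2(1-p)\int_0^\tau\sum_{i=1}^mc_i\psi_{s_i}(\xi)\,d\xi,\qquad c\in\mathbb R^m,\ \ s_i>0,
$$

form a dense set $\mathcal F$. Fix such a $\phi$.

**Step 2: the initial data.** For small $\epsilon_1$, $\epsilon_2$ and $\zeta>0$, let

$$
M(0)=\begin{pmatrix}\sqrt{p/\zeta}&0\\\epsilon_1c&\epsilon_2\mathbf 1_m\end{pmatrix},\qquad
S(0)=V-M(0)M(0)^\top,\qquad V=\operatorname{diag}(1/\zeta,s_1,\dots,s_m).
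$$

We have $S(0)\succ0$, because $M(0)^\top V^{-1}M(0)=pe_1e_1^\top+O(\epsilon_1^2+\epsilon_2^2)\prec I$.

To include the limit $\zeta=0$, we rescale the first coordinate. Put $J=\operatorname{diag}(\zeta,1,\dots,1)$, $\widehat M=J^{1/2}M$ and $\Omega=J^{1/2}C^{-1}J^{1/2}$. Then $P=\widehat M^\top\Omega^{-1}\widehat M$, and (4) and Lemma A.1 give

$$
\widehat M'=J\Omega^{-1}\widehat M(I-P),\qquad
\Omega'=2\lambda\,J\Omega^{-1}\widehat M\widehat M^\top\Omega^{-1}J+\lambda_1J, \tag{10}
$$

$$
\widehat M(0)=\begin{pmatrix}\sqrt p&0\\\epsilon_1c&\epsilon_2\mathbf 1_m\end{pmatrix},\qquad
\Omega(0)=\operatorname{diag}(1+\zeta\lambda_W,\ s_1+\lambda_W,\dots,s_m+\lambda_W).
$$

This problem is smooth in $(\epsilon_1,\epsilon_2,\zeta)$ near the origin. At the origin, its solution has constant $\widehat M$ and $\Omega=\operatorname{diag}(1,s_1+\lambda,\dots,s_m+\lambda)$, so $P=pe_1e_1^\top$. For nearby parameters, the solution thus exists on $[0,T]$ and depends smoothly on them.

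**Step 3: the expansion.** If $\epsilon_2=0$, the second column of $\widehat M$ stays zero. This column is therefore $O(\epsilon_2)$ in general, and $P_{22}=O(\epsilon_2^2)$. If $\epsilon_1=0$, then (10) keeps $\widehat M$ and $\Omega$ block diagonal. So $P_{12}$ vanishes whenever $\epsilon_1\epsilon_2=0$. By smoothness,

$$
P_{12}=\epsilon_1\epsilon_2\big(\pi(\tau)+o(1)\big)
$$

uniformly as the parameters tend to zero, where $\pi$ is $\partial_{\epsilon_1}\partial_{\epsilon_2}P_{12}$ at the origin.

We compute $\pi$ with $\zeta=0$. The first row of $\widehat M$ and the first row and column of $\Omega$ are then constant. The remaining blocks $M_\circ$ and $\Omega_\circ$ satisfy

$$
P=pe_1e_1^\top+M_\circ^\top\Omega_\circ^{-1}M_\circ,\qquad M_\circ'=\Omega_\circ^{-1}M_\circ(I-P).
$$

To first order in $(\epsilon_1,\epsilon_2)$, the $i$th row of $M_\circ$ is $(\epsilon_1c_iy_{s_i}^{1-p},\ \epsilon_2y_{s_i})$. Hence $\pi=\sum_ic_i\psi_{s_i}$.

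Finally, take $(\epsilon_1,\epsilon_2,\zeta)=(\eta,\eta^3,\eta)$. Then $G_{22}(0)=m\eta^6$, and $G'=2\Psi$ gives

$$
G_{12}'=2P_{12}(1-P_{11}-P_{22})=\eta^4\big(2(1-p)\pi+o(1)\big),\qquad0\le G_{22}'\le2P_{22}=O(\eta^6).
$$

Integrating proves the lemma. ∎

We now prove the theorem. Choose $\phi\in\mathcal F$ such that $(\sqrt{f(0)}+\phi)^2$ is uniformly within $\varepsilon/4$ of $f$. Take the solutions of Lemma D.1 and append $r-2$ zero columns to $M$, which preserves (4). For a large $g>0$, set

$$
G_*=\begin{pmatrix}g&g_{12}\\g_{12}&\eta^5\end{pmatrix}\oplus I_{r-2},\qquad g_{12}=\eta^4\sqrt{f(0)}-G_{12}(0),\qquad b=\eta g\,e_1 .
$$

For fixed $\eta$, we have $G_*\succ0$ once $g$ is large enough. The entries $\Gamma_{12}$ and $\Gamma_{22}$ of $\Gamma=G_*+G$ do not depend on $g$, and

$$
\Gamma_{12}=\eta^4\big(\sqrt{f(0)}+\phi+o(1)\big),\qquad\Gamma_{22}=\eta^5\big(1+O(\eta)\big).
$$

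Inverting the $2\times2$ block gives, uniformly on $[0,T]$,

$$
\|\Gamma^{-1}b\|^2=\frac{\eta^2g^2\,(1+\Gamma_{12}^2/\Gamma_{22}^2)}{(g+G_{11}-\Gamma_{12}^2/\Gamma_{22})^2}
\ \xrightarrow{\,g\to\infty\,}\ \eta^2+\frac{\eta^2\Gamma_{12}^2}{\Gamma_{22}^2}
\ \xrightarrow{\,\eta\to0\,}\ \big(\sqrt{f(0)}+\phi\big)^2 .
$$

Choose $\eta$, then $g$, and then $\delta$ in Lemma C.2, so that each of the three limits contributes an error less than $\varepsilon/4$. The resulting solution has dimension $d=m+r+2$ and $S\succ0$, and it satisfies the theorem with $a=\delta^{-2}$. It arises from a regular $H_0$ whenever $K(n-1)\ge d$. ∎

## E. Proofs of Propositions 5.3 and 5.4

**Proposition 5.3(a).** Since $\Lambda=P^{-1}-I-E$, we have $\Lambda\Psi=(I-P)^2-E\Psi$. By Lemma A.2,

$$
\lambda\nu'\le4\,\mathrm{Tr}(E\Psi\Delta)\le4\|E\Psi\|_{op}\,\mathrm{Tr}\Delta .
$$

Let $e=\mathrm{Tr}E\in[0,\nu]$. From $\Psi^2\preceq P/4\preceq(I+E)^{-1}/4$, we get $\|E\Psi\|_{op}^2\le e/4$. Thus $\lambda\nu'\le2\sqrt e\,(\nu-e)\le\nu^{3/2}$. The claim follows from $d\nu/dt=\lambda\nu'/\lambda_W$. ∎

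**Proposition 5.3(b).** The matrix $S$ remains invertible, and the Fisher ratios are the eigenvalues of $X_*=M^\top S^{-1}M$. By (4),

$$
X_*'=2\operatorname{sym}\big[M^\top S^{-1}W^\top(I-P)+M^\top S^{-1}W^\top P\big]=2\operatorname{sym}\big[M^\top S^{-1}W^\top\big].
$$

Let $P_*=X_*(I+X_*)^{-1}$. Since $X_*\succ X$, we have $P_*\succ P$. Multiplying (6) by $M^\top S^{-1}$ gives

$$
\lambda M^\top S^{-1}W^\top=X_*-(I+X_*)P=(I+X_*)(P_*-P).
$$

By Rellich's theorem, a real-analytic one-parameter family of symmetric matrices has analytic eigenvalue branches and unit eigenvectors. Along each such pair $(\omega,v)$ of $X_*$,

$$
\omega'=v^\top X_*'v=\frac{2(1+\omega)}\lambda\,v^\top(P_*-P)v>0 .
$$

All the branches strictly increase, and hence so do the ordered eigenvalues. ∎

**Proposition 5.4.** Use (4) with a square orthogonal $Q$ whose first column is $\mathbf 1_K/\sqrt K$. Write $M=[m_1,M_c]$. Then $\Sigma_B$ is proportional to $M_cM_c^\top$, and

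$$
\nu=\|Z^\top M_c(M_c^\top M_c)^{-1}\|_F^2 .
$$

At a minimizer, $Z=0$ and $M=\sqrt\rho\,[v_1,\dots,v_K]$ with orthonormal $v_i$. Keep $M_c$ unchanged, which preserves the centered means. For small $\eta,\sigma>0$, set

$$
m_1=\sqrt\rho\,(v_1+\eta v_2),\qquad Z=\sigma v_1z^\top,
$$

where $z\in\mathbb R^{Kn}$ is a unit vector whose entries sum to zero within each class. Then $Z^\top M_c=0$ at time zero. It suffices to show that its derivative is nonzero.

At time zero, (5) and Lemma A.1 give

$$
B'=\frac{\sigma\sqrt\rho}{\sigma^2+\lambda_W}\,z\,e_1^\top(I-P)(I-2P).
$$

The matrix $X$ is block diagonal, with leading block

$$
\rho\begin{pmatrix}(\sigma^2+\lambda_W)^{-1}+\eta^2/\lambda_W&\eta/\lambda_W\\\eta/\lambda_W&1/\lambda_W\end{pmatrix}.
$$

The second column of $B'$ is therefore a nonzero multiple of $P_{12}(2P_{11}+2P_{22}-3)\,z$. We have $P_{12}\ne0$ because $X_{12}\neq0$. For fixed $\eta$, the sum $P_{11}+P_{22}$ is strictly decreasing in $\sigma$, so it equals $3/2$ for at most one $\sigma$. Every other choice of $\sigma$ gives $(Z^\top M_c)'\ne0$, as required. ∎

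## F. Proof of Corollaries 4.2 and 5.2

Following Tirer et al. (2023), we view (2) as a backward Euler scheme. Every choice of minimizers satisfies

$$
H^{(\ell+1)}=H^{(\ell)}-\beta^{-1}Kn\nabla\mathcal L(H^{(\ell+1)}).
$$

For $\beta\ge2L_0$, the bound (3) gives $\|H^{(\ell+1)}\|_F\le e^{2L_0/\beta}\|H^{(\ell)}\|_F$. The iterates with $\ell\le\beta T$ and the flow on $[0,T]$ thus lie in a fixed ball, on which $\nabla\mathcal L$ is Lipschitz. The errors $e_\ell=\|H^{(\ell)}-H_{\ell/\beta}\|_F$ satisfy

$$
e_{\ell+1}\le e_\ell+O(\beta^{-1})\,e_{\ell+1}+O(\beta^{-2}),\qquad e_0=0 .
$$

Hence $e_1=O(\beta^{-2})$ and $\max_{\ell\le\beta T}e_\ell=O(\beta^{-1})$.

The function $\nu$ is smooth on the open set where $\Sigma_B$ has its maximal rank $K-1$, and this set contains the trajectory. The first error bound gives

$$
\nu(H^{(1)})=\nu(H_0)+\beta^{-1}\tfrac d{dt}\nu(H_t)\big|_{t=0}+O(\beta^{-2}),
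$$

so Corollary 4.2 follows from Theorem 4.1. The second gives $\max_{\ell\le\beta T}|\nu(H^{(\ell)})-\nu(H_{\ell/\beta})|\to0$. Since the inequality in Theorem 5.1 is strict on a compact interval, Corollary 5.2 follows. ∎
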